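\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Class}{\mathcal{C}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}

\title{Sharp box dimension bounds for worst-case couplings of two real risk factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of the couplings which maximize a spectral risk measure of an output $b(x,y)$ when only the distributions of $x,y\in[0,1]$ are known. We assume that $b$ has positive partial derivatives, and that the spectral function is bounded away from zero and is $\Class^1$ with positive derivative on some interval. Outside the supermodular case, the known bound on the dimension of a maximizer is the trivial one, $2$. We show that, for an open and dense set of smooth outputs, the support of every maximizer has box dimension at most $3/2$, whatever the marginals. We construct marginals attaining this value for a nonempty open set of outputs, which contains a quadratic polynomial. More generally, if the Blaschke curvature of $b$ vanishes exactly to order $k\geq1$ along a suitable curve, and nowhere else, the sharp bound is $2-2/(k+3)$. For every $\Class^3$ output which is not supermodular, the construction gives dimension at least $4/3$, and we prove that $4/3$ is the sharp bound for a dense set of such outputs. In each of these sharp results, the upper and lower bounds on covering numbers agree up to logarithmic factors.
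\end{abstract}

\tableofcontents

\section{Introduction}

A risk manager often knows the law of each factor entering a loss, but not how the factors depend on one another. A prudent response is to evaluate the risk under the least favourable dependence. Computing this dependence means representing a probability measure on a product space, and the cost of doing so is governed by the size of its support. At accuracy $\delta$, a measure on a curve takes about $\delta^{-1}$ points, while a measure spread over a square takes $\delta^{-2}$.

For spectral risk measures of a general output function $b$, the worst-case problem was studied by Ghossoub, Hall and Saunders \cite{GHS}. Ennaji, M\'erigot, Nenna and Pass \cite{EMNP} showed that it is a multi-marginal optimal transport problem with one extra real variable. For two factors in $\R^n$ with $D^2_{xy}b$ invertible, they deduced from Pass's signature theorem \cite{P12} that the part of the solution with positive spectral weight has dimension at most $n+1$, and at most $n$ under a sign condition. They pointed out that the covering number of the support should matter for computation. Cances, M\'erigot and Nenna \cite{CMN} have since proved a convergence rate for a particle method in terms of the box dimension of that support.

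For two real factors and an increasing output, the sign condition reads $b_{xy}>0$, and the worst case is then comonotone. When it fails, the bound $n+1=2$ gives no information on a coupling in the plane. Nor can it be lowered for all outputs, since Gladkov and Zimin \cite{GZ} found two-dimensional solutions for the three-marginal cost which corresponds to $b=-xy$. Other large or fractal solutions are known for convex functions of the sum \cite{P12,DGN} and for the distance cost \cite{Ng}. All these examples rely on a special form of the cost.

Our aim is to determine how far the bound can be improved for two real factors when the output has no such special form. We take $b$ to have positive partial derivatives. Our upper bounds hold for all marginals and require the spectral function to be bounded away from zero. Our lower bounds require it to be $\Class^1$ with positive derivative on some interval. The exponential spectral functions satisfy both requirements.

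The answer depends on a third order quantity,
\[
\kappa=\partial_x\partial_y\log(b_x/b_y),
\]
which the signature does not detect. For an open and dense set of smooth outputs, we show that the support of every maximizer is covered by $\delta^{-3/2}$ balls of radius $\delta$, up to logarithmic factors. For such an output, if $\kappa$ has an interior zero at which $b_{xy}<0$, we construct marginals for which every maximizer needs this many balls at every small scale. These marginals are absolutely continuous if, for instance, the spectral function is exponential. Zeros of order $k$ along a suitable curve give the sharp exponent $2-2/(k+3)$.

We also find the least exponent which is possible without supermodularity. Every $\Class^3$ output with $b_{xy}<0$ somewhere has maximizers of box dimension at least $4/3$. After an arbitrarily small random perturbation in $\Class^3$, it almost surely has none of larger dimension. In $\Class^r$, $2<r<3$, the corresponding exponent is $2-2/r$. One natural case is not settled here: for a given smooth output with $b_{xy}<0$ and $\kappa$ nowhere zero, we only show that the exponent lies in $[4/3,3/2]$.

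The upper bounds use the fact that the surplus of \cite{EMNP} is linear in the extra variable. If the two Kantorovich potentials of the factors are taken as coordinates, the output becomes a function of their sum on the support of the maximizer. The obstruction to such a representation on an open set is $\kappa$, the Blaschke curvature of the web formed by the level curves of $x$, $y$ and $b$ \cite{BB}. This curvature has been used in sublevel set estimates by Christ \cite{Chr} and in projection theorems by Raz and Zahl \cite{RZ}. In particular, \cite[Lemma 3.2]{Chr} excludes a smooth two-dimensional support when $\kappa\neq0$ and the potentials are regular. Our count of rectangles follows the Cauchy--Schwarz method of Carbery, Christ and Wright \cite{CCW}; see also \cite{GX}. The lower bounds come from two grids with slightly different spacings, as on a vernier scale. Progressions of higher rank are used for a related purpose in \cite[Section 21]{Chr}.

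Section \ref{sec:prelim} formulates the problem, and Section \ref{sec:coord} introduces the coordinates given by the potentials. The upper bound in terms of curvature is proved in Section \ref{sec:upper}, and the examples are constructed in Section \ref{sec:lower}. Section \ref{sec:smooth} combines the two for smooth outputs. The last section treats outputs of finite smoothness.

\section{Preliminaries and formulation of the problem}\label{sec:prelim}

\paragraph{Notation}
An output $b\in\Class^2([0,1]^2)$ is called \emph{increasing} if $b_x>0$ and $b_y>0$ on the closed square. Other constant signs reduce to this case by reflecting the variables. For $2<r<3$, $\Class^r$ denotes the functions with $(r-2)$-H\"older second derivatives. We write $\Cov(S,\delta)$ for the least number of balls of radius $\delta$ which cover $S$. The (upper) box dimension of $S$ is $\limsup_{\delta\to0}\log\Cov(S,\delta)/|\log\delta|$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the output, the spectral function and the data in the hypotheses. They never depend on the scale, nor, in the upper bounds, on the marginals.

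\paragraph{Spectral risk measures}
A \emph{spectral function} is a nondecreasing $\alpha:[0,1]\to[0,\infty)$ with integral one. It defines the risk measure $\mathcal R_\alpha(\mu)=\int_0^1F_\mu^{-1}(t)\alpha(t)\,\dd t$, where $F_\mu^{-1}$ is the quantile function of $\mu$. Given probability measures $\mu_1,\mu_2$ on $[0,1]$, a \emph{maximizer} is a solution of
\begin{equation}\label{eq:risk}
\max_{\gamma\in\Gamma(\mu_1,\mu_2)}\mathcal R_\alpha(b_\#\gamma),
\end{equation}
where $\Gamma$ denotes the set of couplings. We use two hypotheses:
\begin{itemize}
\item[(A1)] $\alpha(0)>0$;
\item[(A2)] on some open interval, $\alpha$ is $\Class^1$ and $\alpha'>0$.
\end{itemize}

\paragraph{Multi-marginal optimal transport}
Set $\mu_0=\alpha_\#\Leb_{[0,1]}$ and consider
\begin{equation}\label{eq:mmot}
\max_{\pi\in\Gamma(\mu_0,\mu_1,\mu_2)}\int a\,b(x,y)\,\dd\pi(a,x,y).
\end{equation}

\begin{theorem}[{\cite[Lemma 17 and Theorem 18]{EMNP}}]\label{thm:equiv}
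The maximizers in \eqref{eq:risk} are exactly the $(x,y)$-marginals of the solutions of \eqref{eq:mmot}.
\end{theorem}

We also use the standard duality theorem (see \cite{GS,P15}). There are continuous functions $u_0$ on $[\alpha(0),\alpha(1)]$ and $u_1,u_2$ on $[0,1]$ such that
\begin{equation}\label{eq:dual}
u_0(a)+u_1(x)+u_2(y)\geq a\,b(x,y),
\end{equation}
with equality on the support of every solution of \eqref{eq:mmot}. They can be chosen so that $u_1(x)=\max_{a,y}[ab(x,y)-u_0(a)-u_2(y)]$, and likewise for $u_2$.

\subsection{The covering exponent and the curvature}

\begin{definition}[Covering exponent]
We denote by $D(b,\alpha)$ the supremum of the box dimension of $\spt\gamma$ over all marginals $\mu_1,\mu_2$ and all maximizers $\gamma$.
\end{definition}

If $b$ is increasing, $b_{xy}>0$ and (A1) holds, the only maximizer is the comonotone coupling \cite[Section 4]{EMNP}, so that $D(b,\alpha)=1$.

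\begin{definition}[Curvature]
For an increasing output, set $L=\log(b_x/b_y)$. If $b\in\Class^3$, its \emph{curvature} is $\kappa=L_{xy}$.
\end{definition}

\begin{remark}
An upper bound needs some hypothesis such as (A1), since the mass coupled to $a=0$ in \eqref{eq:mmot} can be rearranged freely. Our proofs use (A1) only to keep $a$ in a compact subset of $(0,\infty)$. For general $\alpha$, they therefore apply to the restriction of $\pi$ to $\{a\geq a_0\}$ for any $a_0>0$, since this restriction is optimal for its own marginals.
\end{remark}

\section{Kantorovich potentials as coordinates}\label{sec:coord}

In this section and the next, $b$ is increasing, (A1) holds and $\gamma$ is a maximizer.

\begin{lemma}\label{lem:coord}
There are intervals $R_1,R_2$ with left endpoint $0$, increasing bi-Lipschitz bijections $U:R_1\to[0,1]$ and $V:R_2\to[0,1]$, and a concave Lipschitz function $\Psi:\R\to\R$, such that
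\[
G(p,q):=\Psi(p+q)-b(U(p),V(q))
\]
is nonnegative on $R=R_1\times R_2$ and vanishes on $S=(U,V)^{-1}(\spt\gamma)$. Moreover, $U''\leq C$ and $V''\leq C$ as distributions. All the constants depend only on $b$ and $\alpha$.
\end{lemma}

\begin{proof}
Normalize the potentials by $u_1(0)=u_2(0)=0$. The function $u_1$ is a maximum of functions with first derivative in $[c,C]$ and second derivative at least $-C$, so it has the same properties. Its inverse $U$ is therefore bi-Lipschitz, and $U'=1/(u_1'\circ U)$ gives $U''\leq C$. The same holds for $V=u_2^{-1}$.

The function $\phi(t)=\max_a[at-u_0(a)]$ is convex, with slopes in $[\alpha(0),\alpha(1)]$. By \eqref{eq:dual} and Theorem \ref{thm:equiv}, $u_1(x)+u_2(y)\geq\phi(b(x,y))$, with equality on $\spt\gamma$. Take $\Psi=\phi^{-1}$.
\end{proof}

These functions may have corners. We keep track of them through the measures
\[
\omega_1=\Leb+|U''|,\qquad \omega_2=\Leb+|V''|,\qquad \omega_0=\Leb+|\Psi''|,
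\]
on the interiors of $R_1$, $R_2$ and $R_1+R_2$ respectively. Each has mass at most $C$, because the first derivatives are bounded and the second derivatives are bounded above.

It suffices to prove upper bounds for $\delta=2^{-\ell}$ with $\ell$ a large integer. A \emph{cell} is a closed dyadic square of side $\delta$ contained in the interior of $R$. It is \emph{occupied} if it meets $S$. Then
\begin{equation}\label{eq:cells}
\Cov(\spt\gamma,\delta)\lesssim\delta^{-1}+\#\{\text{occupied cells}\}.
\end{equation}

\begin{lemma}\label{lem:first}
\begin{enumerate}
\item[(i)] On an occupied cell $I\times J$ we have $G\lesssim\delta(\omega_1(I)+\omega_2(J))$.
\item[(ii)] Let $I\times J$ be a closed square of side $\tau$. If it contains points $(p,q)$ and $(p',q')$ of $S$ which are interior to $R$, with $p<p'$, then $\omega_1((p,p'))\lesssim\tau+\omega_2(J)$. The same holds with the variables exchanged.
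\end{enumerate}
\end{lemma}

\begin{proof}
Let $(p,q)\in S$ be interior to $R$, and let $\theta$ be a supergradient of $\Psi$ at $p+q$. Replacing $\Psi$ by the corresponding tangent line turns $G$ into a function $\tilde G\geq G\geq0$ which vanishes at $(p,q)$. Its one-sided derivatives there give
\begin{equation}\label{eq:first}
U'_+(p)\leq\theta/b_x\leq U'_-(p),\qquad V'_+(q)\leq\theta/b_y\leq V'_-(q),
\end{equation}
where $b_x,b_y$ are evaluated at $(U(p),V(q))$. On a cell $I\times J$ containing $(p,q)$, it follows that $|\partial_p\tilde G|\lesssim\omega_1(I)$ and $|\partial_q\tilde G|\lesssim\omega_2(J)$. This proves (i).

For (ii), let $\theta',b_x',b_y'$ be the same quantities at $(p',q')$. By $U''\leq C$ and \eqref{eq:first},
\[
|U''|((p,p'))\leq\frac{\theta}{b_x}-\frac{\theta'}{b'_x}+C\tau
\lesssim\Big|\frac{\theta}{b_y}-\frac{\theta'}{b'_y}\Big|+\tau\leq\omega_2(J)+\tau.
\]
The middle inequality holds because $b_y/b_x$ is Lipschitz.
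\end{proof}

\section{An upper bound in terms of curvature}\label{sec:upper}

Assume now that $b\in\Class^3$. If $b$ were a function of $p+q$, translating a rectangle in the direction $(1,-1)$ would preserve the values of $b$ at its four corners. This is the Reidemeister closure condition of web geometry \cite{BB}. The next lemma measures its failure.

\begin{lemma}\label{lem:closure}
Let $I\times J\subset R$ be a rectangle such that $|\kappa|\geq\kappa_0>0$ on $U(I)\times V(J)$. Suppose that the points $(p_i,q_j)$ and $(p_i+t,q_j-t)$, $i,j\in\{1,2\}$, lie in $I\times J$, and that $G\leq\eps$ at all of them. Then
\[
\kappa_0\,|t|\,|p_2-p_1|\,|q_2-q_1|\lesssim\eps.
\]
\end{lemma}

\begin{proof}
We may assume that $t>0$, $p_1<p_2$ and $q_1<q_2$. We may also assume that $\eps/t$ is below a small constant, since otherwise the claim is trivial. Let $\beta_{ij}$ be the affine function on $[0,1]$ with
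\[
\beta_{ij}(0)=b(U(p_i),V(q_j)),\qquad \beta_{ij}(1)=b(U(p_i+t),V(q_j-t)).
\]
Since $0\leq G\leq\eps$ at both points, $|\dot\beta_{ij}|\leq\eps$.

We move the first rectangle to the second, prescribing $b$ at three corners. Let $x_1(\theta)$ go affinely from $U(p_1)$ to $U(p_1+t)$, so that $\dot x_1\asymp t$. For fixed $y$, the function $b(x_1(\theta),y)-\beta_{1j}(\theta)$ increases with $\theta$. It is thus nonnegative for $y=V(q_j)$ and nonpositive for $y=V(q_j-t)$. Hence $b(x_1,y_j)=\beta_{1j}$ defines a $\Class^1$ path $y_j(\theta)$ from $V(q_j)$ to $V(q_j-t)$, with $-\dot y_j\asymp t$. In the same way, $b(x_2,y_1)=\beta_{21}$ defines a path $x_2(\theta)$ from $U(p_2)$ to $U(p_2+t)$, with $\dot x_2\asymp t$. For all $\theta$,
\[
x_2-x_1\asymp\beta_{21}-\beta_{11}\asymp p_2-p_1,\qquad
y_2-y_1\asymp\beta_{12}-\beta_{11}\asymp q_2-q_1.
\]

The function $b(x_2,y_2)-\beta_{22}$ vanishes at $0$ and $1$, so its derivative vanishes at some $\theta$. At this $\theta$, we have $|b_x(x_i,y_j)\dot x_i+b_y(x_i,y_j)\dot y_j|\leq\eps$ at all four corners. Therefore
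\[
L(x_i,y_j)=\log|\dot y_j|-\log\dot x_i+O(\eps/t).
\]
The alternating sum of these four identities is $\int_{x_1}^{x_2}\int_{y_1}^{y_2}\kappa=O(\eps/t)$. As $\kappa$ has constant sign on this rectangle, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:square}
Let $Q=I\times J$ be a closed dyadic square of side $\tau\in[\delta,1]$, with $|\kappa(U,V)|\geq\kappa_0>0$ on $Q\cap R$. Set $w_Q=\tau+\min\{\omega_1(I),\omega_2(J)\}$. The occupied cells in $Q$ have total area
\[
\lesssim(\delta\ell)^{1/2}(\tau/\kappa_0)^{1/4}\,w_Q+\delta\tau.
\]
\end{lemma}

\begin{proof}
Among the columns of $Q$ which contain an occupied cell, discard the first two and the last two, and do the same for the rows. This removes an area $O(\delta\tau)$. The remaining columns lie strictly between the abscissas of two points of $S\cap Q$ interior to $R$. By Lemma \ref{lem:first}(ii), their total $\omega_1$-mass is $\lesssim w_Q$. Likewise, the remaining rows have total $\omega_2$-mass $\lesssim w_Q$.

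For $T_1,T_2\in\{1,2,4,\dotsc\}$, let $E$ be the union of the remaining occupied cells whose column has $\omega_1$-mass in $[T_1\delta,2T_1\delta)$ and whose row has $\omega_2$-mass in $[T_2\delta,2T_2\delta)$. The projections $E_1,E_2$ of $E$ on the axes satisfy $|E_i|\lesssim w_Q/T_i$. By Lemma \ref{lem:first}(i), $G\leq\eps:=C\delta^2T_1T_2$ on $E$.

Let $\mathcal M$ be the measure of the set of $(p_1,p_2,q_1,q_2)$ such that all four points $(p_i,q_j)$ lie in $E$. Two applications of the Cauchy--Schwarz inequality give
\[
|E|^4\leq|E_1|^2|E_2|^2\mathcal M.
\]
Now fix $h_1=p_2-p_1$, $h_2=q_2-q_1$ and $p_1+q_1$. By Lemma \ref{lem:closure}, the possible values of $p_1$ form a set of diameter $\lesssim\eps/(\kappa_0|h_1h_2|)$. Since $p_1+q_1$ ranges over an interval of length $2\tau$, and $\eps/\kappa_0\gtrsim\delta^2$,
\[
\mathcal M\lesssim\tau\int_0^1\!\!\int_0^1\min\Big\{1,\frac{\eps}{\kappa_0h_1h_2}\Big\}\,\dd h_1\dd h_2\lesssim\frac{\tau\eps\ell^2}{\kappa_0}.
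\]
Thus $|E|\lesssim(T_1T_2)^{-1/4}(\delta\ell)^{1/2}(\tau/\kappa_0)^{1/4}w_Q$. Summing over $T_1$ and $T_2$ completes the proof.
\end{proof}

In what follows, a \emph{Lipschitz graph} may be a graph over either axis.

\begin{theorem}\label{thm:upper}
Let $b\in\Class^3$ be increasing and let $\alpha$ satisfy (A1). Suppose that $|\kappa|\gtrsim\dist(\cdot,Z)^k$ on $[0,1]^2$, where $k\geq1$ and $Z\subset\R^2$ is a nonempty finite union of Lipschitz graphs. Then, for all marginals, all maximizers $\gamma$ and all $\delta\leq1/2$,
\[
\Cov(\spt\gamma,\delta)\lesssim\delta^{-2+2/(k+3)}\,|\log\delta|^{3/2}.
\]
\end{theorem}

\begin{proof}
Extend $U$ and $V$ to $\R$ with slope one. The set $Z'=(U,V)^{-1}(Z)$ is a finite union of Lipschitz graphs, with constants independent of the marginals, and $|\kappa(U,V)|\gtrsim\dist(\cdot,Z')^k$ on $R$.

Let $\tau_0=\delta^{2/(k+3)}$. The cells within distance $\tau_0$ of $Z'$ have total area $\lesssim\tau_0$. Any other cell lies in a dyadic square $Q$ of some side $\tau\in[c\tau_0,1]$, all of whose points are at distance $\asymp\tau$ from $Z'$. Lemma \ref{lem:square} applies to $Q$ with $\kappa_0\asymp\tau^k$.

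Fix $\tau$. Among the squares $I\times J$ within distance $C\tau$ of a Lipschitz graph over the first axis, each $I$ occurs a bounded number of times. For a graph over the second axis, the same is true of $J$. There are therefore $O(1/\tau)$ squares, and $\sum_Qw_Q\lesssim1$. Summing over the $O(\ell)$ values of $\tau$, the occupied cells have total area
\[
\lesssim\tau_0+\sum_\tau\big((\delta\ell)^{1/2}\tau^{(1-k)/4}+\delta\big)\lesssim\tau_0\,\ell^{3/2},
\]
because $\delta^{1/2}\tau_0^{(1-k)/4}=\tau_0$. Divide by $\delta^2$ and use \eqref{eq:cells}.
\end{proof}

\section{Maximizers with large support}\label{sec:lower}

We now construct marginals whose maximizers are large. Near a point where $\kappa$ vanishes to order $m-3$, the output is within $O(\delta^2)$ of a function of a sum on a ball of radius $\rho=\delta^{2/m}$, in suitable coordinates. We will make the maximizers fill a fixed proportion of such a ball at resolution $\delta$. Placing about $1/\rho$ balls along a curve then gives $\rho/\delta^2$ points.

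\begin{definition}[Flatness along an arc]
Let $b$ be increasing. A smooth open arc $Z\subset(0,1)^2$ is \emph{transversal} if it is nowhere tangent to a level curve of $x$, $y$ or $b$. We say that $b$ is \emph{$m$-flat} along such an arc in either of the following cases:
\begin{enumerate}
\item[(a)] $2<m\leq3$ and $b\in\Class^m$;
\item[(b)] $m\geq4$ is an integer, $b\in\Class^\infty$, and $|\kappa|\lesssim\dist(\cdot,Z)^{m-3}$ near $Z$.
\end{enumerate}
\end{definition}

Throughout this section, $b$ is $m$-flat along a transversal arc $Z$ on which $b_{xy}<0$, and $\alpha$ satisfies (A2).

\begin{lemma}\label{lem:normal}
Near a point of $Z$, there are increasing $\Class^2$ changes of the variables $x$ and $y$ after which the following holds. The arc is parametrized near $s=0$ by a $\Class^2$ map $z(s)=(\xi(s),\eta(s))$ with $\xi+\eta=s$ and $\xi'\eta'\neq0$, and
\[
b(x,y)=\psi(x+y)+P(x,y),
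\]
where $\psi\in\Class^2$, $\psi'>0$, $\psi''<0$, and $|D^iP|\lesssim\dist(\cdot,Z)^{m-i}$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
Write $d=\dist(\cdot,Z)$. Locally $Z$ is a graph over each axis, so we can define $L_1(x)$ and $L_2(y)$ by requiring $L_1'=L_x$ and $L_2'=L_y$ on $Z$. With suitable constants of integration, $\tilde L=L-L_1-L_2$ vanishes on $Z$ together with its gradient. It follows that $|\tilde L|\lesssim d^{m-1}$. In case (a) this is Taylor's formula, as $\tilde L\in\Class^{m-1}$. In case (b) we integrate $\tilde L_{xy}=\kappa$ from $Z$, first vertically and then horizontally.

Take primitives of $e^{L_1(x)}$ and $e^{-L_2(y)}$, vanishing at the chosen point, as new variables. They are of class $\Class^m$, and in them $b_x/b_y=e^{\tilde L}$. In particular $b_x=b_y$ on $Z$, so by transversality $s=x+y$ is a parameter on $Z$. Set $\psi(s)=b(z(s))$ and $P=b-\psi(x+y)$. Then $P$ vanishes on $Z$, and
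\[
P_x-P_y=b_y(e^{\tilde L}-1)=O(d^{m-1}).
\]
Hence $|P|\lesssim d^m$. As $P\in\Class^m$, its derivatives of order less than $m$ vanish on $Z$, which gives the stated bounds. Finally, $\psi'=b_x$ and $\psi''=b_{xy}$ on $Z$, and the changes of variables preserve the signs of these derivatives.
\end{proof}

We work in these variables from now on. This changes covering numbers and Wasserstein distances by bounded factors only.

\subsection{Construction of the marginals}

\paragraph{Smooth potentials}
By (A2), there is $a_*>0$ near which $\mu_0$ has a density bounded above and below. Let $\lambda(s)=a_*\psi'(0)+\nu s$, where $\nu\neq0$ is small and has the sign of $\xi'\eta'$. Define $u,v\in\Class^2$ by $u'(\xi(s))=v'(\eta(s))=\lambda(s)$, and set
\[
H_a(x,y)=u(x)+v(y)-a\,b(x,y),\qquad a(s)=\lambda(s)/\psi'(s).
\]
Then $z(s)$ is a critical point of $H_{a(s)}$. For $s=0$, the Hessian there is
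\[
\nu\Big(\frac{\dd x^2}{\xi'}+\frac{\dd y^2}{\eta'}\Big)+a_*|\psi''|\,(\dd x+\dd y)^2.
\]
The second term vanishes only in the direction $(1,-1)$, where the first equals $\nu/(\xi'\eta')>0$. We can thus fix $\nu$ so that the Hessian is positive definite. There is then a square $\Omega$ centred at $z(0)$ such that, for small $|s|$,
\begin{equation}\label{eq:growth}
H_{a(s)}(z)-H_{a(s)}(z(s))\geq c\,|z-z(s)|^2,\qquad z\in\Omega.
\end{equation}

\paragraph{The grids}
We use a large constant $M$, a small constant $\eps>0$, and an integer $j_0$ which is large in terms of both. For each $j\geq j_0$, choose in each of the two intervals $\frac1{j+1}<|s|<\frac1j$ a maximal family of points at distance at least $M2^{-j}$ from one another and from the endpoints. These are the points $s_i$ of \emph{generation $j$}, and there are $\gtrsim2^j/(Mj^2)$ of them. For each, set $\lambda_i=\lambda(s_i)$ and
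\[
\rho_i=2^{-j},\qquad N_i=\lfloor\eps\rho_i^{1-m/2}\rfloor,\qquad \delta_i=\rho_i/N_i,\qquad \sigma_i=\delta_i/N_i.
\]
Note that $N_i$ is large, since $m>2$. As $\rho_i^{m-2}\leq\eps^2N_i^{-2}$, on the ball of radius $2\rho_i$ about $z(s_i)$ we have
\begin{equation}\label{eq:P}
|P|\lesssim\eps^2\delta_i^2,\qquad |DP|\lesssim\eps^2\sigma_i,\qquad |D^2P|\lesssim\eps^2\sigma_i^2/\delta_i^2.
\end{equation}
With $k,l$ ranging over the integers, define
\[
A_i=\{\xi(s_i)+k(\delta_i+\sigma_i):|k|\leq N_i/4\},\qquad
B_i=\{\eta(s_i)+l\delta_i:|l|\leq N_i\}.
\]
We add an index $\infty$, with $s_\infty=\rho_\infty=\sigma_\infty=0$, $A_\infty=\{\xi(0)\}$ and $B_\infty=\{\eta(0)\}$. Distinct indices then satisfy
\begin{equation}\label{eq:sep}
|s_i-s_{i'}|\geq M\max\{\rho_i,\rho_{i'}\}.
\end{equation}

\paragraph{The marginals}
Let $\hat A$ be the union of the intervals $[x-\sigma_i^2,x+\sigma_i^2]$ over all $i$ and all $x\in A_i$. These intervals are disjoint and $\hat A$ is compact. Let $K=\alpha(1)\sup_\Omega|Db|$. Define $\hat u$ on $\hat A$ by $\hat u(\xi(0))=u(\xi(0))$ and
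\[
\hat u(x+t)=u(\xi(s_i))+\lambda_i\,(x-\xi(s_i))+Kt^2/\sigma_i^2,\qquad x\in A_i,\quad|t|\leq\sigma_i^2.
\]
Thus $\hat u$ agrees on $A_i$ with a tangent line of $u$. On the corresponding intervals $|\hat u-u|\lesssim\rho_i^2$, so $\hat u$ is continuous. Define $\hat B$ and $\hat v$ in the same way from the $B_i$ and $v$, and set $\hat H_a=\hat u+\hat v-ab$ on $\hat A\times\hat B$.

For each $a\in[\alpha(0),\alpha(1)]$, let $T(a)$ be the lexicographically first minimum point of $\hat H_a$. We take $\mu_1$ and $\mu_2$ to be the two marginals of $T_\#\mu_0$. The inequality $ab\leq\hat u+\hat v-\min\hat H_a$ shows that $(\mathrm{id},T)_\#\mu_0$ solves \eqref{eq:mmot}. It also shows that every solution $\pi$ satisfies
\begin{equation}\label{eq:contact}
(x,y)\text{ minimizes }\hat H_a\text{ for $\pi$-almost every }(a,x,y).
\end{equation}

\subsection{The size of the maximizers}

For $i\neq\infty$, let
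\[
\mathcal A_i=\Big\{\frac{\lambda_i}{\psi'(w_0)}\;:\;w_0=s_i+n\delta_i+\theta,\ n\in\Z,\ |n|\leq\frac{N_i}2,\ |\theta|\leq\frac{\delta_i}{16}\Big\}.
\]
Since $\psi''<0$, the map $w_0\mapsto\lambda_i/\psi'(w_0)$ is bi-Lipschitz. Hence $\mu_0(\mathcal A_i)\asymp\rho_i$, and $|a-a(s_i)|\lesssim\rho_i$ on $\mathcal A_i$. The next lemma shows that a single grid point can serve only a short range of these weights.

\begin{lemma}\label{lem:vernier}
The constants $M$, $\eps$ and $j_0$ can be chosen so that the following holds. Let $a\in\mathcal A_i$, and let $z$ be the centre of a component of $\hat A\times\hat B$ on which $\hat H_a$ attains its minimum. Then $z\in A_i\times B_i$, and $a$ lies in an interval of length $C\sigma_i$ which depends only on $z$.
\end{lemma}

\begin{proof}
The constants $c,C$ in this proof do not depend on $M$, $\eps$ or $j_0$. Say $z\in A_{i'}\times B_{i''}$. By the size of the component,
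\begin{equation}\label{eq:almost}
\hat H_a(z)\leq\min\hat H_a+C(\sigma_{i'}^2+\sigma_{i''}^2).
\end{equation}

We first show that $i'=i''=i$. Let $d=|z-z(s_i)|$ and $\bar\rho=\max\{\rho_i,\rho_{i'},\rho_{i''}\}$. By \eqref{eq:growth},
\[
\hat H_a(z)-\hat H_a(z(s_i))\geq cd^2-C\rho_id-C\bar\rho^2,
\]
so \eqref{eq:almost} gives $d\leq C\bar\rho$. If $(i',i'')\neq(i,i)$, then \eqref{eq:sep} gives $d\geq(cM-1)\bar\rho$. This is impossible for large $M$.

Next we show that $z$ is away from the edge of its grid. Drop the index $i$ from $N,\delta,\sigma$. At the point of $A_i\times B_i$ with indices $(k,l)$, we have
\[
w:=x+y=s_i+(k+l)\delta+k\sigma,\qquad
\hat H_a=\mathrm{const}+\lambda_iw-a\psi(w)-aP.
\]
Let $w_0=s_i+n\delta+\theta$ correspond to $a$. The function $\lambda_iw-a\psi(w)$ has its minimum at $w_0$, and exceeds it by an amount $\asymp(w-w_0)^2$. Some grid point has $|w-w_0|\leq\sigma$: round $\theta/\sigma$ towards zero to get $k$, and take $l=n-k$. Comparing $z$ with that point, and using \eqref{eq:P} and \eqref{eq:almost}, we find that at $z$
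\[
(w-w_0)^2\leq C(\sigma^2+\eps^2\delta^2)\leq(\delta/16)^2,
\]
provided $\eps$ is small and $j_0$ is large. The indices of $z$ thus satisfy $|(k+l-n)\delta+k\sigma|\leq\delta/8$. Since $|k\sigma|\leq\delta/4$, this forces $k+l=n$, and then $|k|\leq N/8$ and $|l|\leq5N/8$.

In particular, with $e=(\delta+\sigma,-\delta)$, both points $z\pm e$ belong to $A_i\times B_i$. Moving by $e$ changes $w$ by only $\sigma$. By \eqref{eq:P},
\[
b(z\pm e)-b(z)=\pm\beta+O(\sigma^2),\qquad
\beta:=Db(z)\cdot e=\sigma\psi'(w)+O(\sigma\delta)\asymp\sigma.
\]
Therefore $\hat H_a(z\pm e)-\hat H_a(z)=\pm(\lambda_i\sigma-a\beta)+O(\sigma^2)$. By \eqref{eq:almost}, both differences are at least $-C\sigma^2$. Hence $|a-\lambda_i\sigma/\beta|\lesssim\sigma$.
\end{proof}

We fix $M$, $\eps$ and $j_0$, and allow the constants below to depend on them.

\begin{theorem}\label{thm:lower}
Let $b$ be increasing and $m$-flat along a transversal arc on which $b_{xy}<0$, and let $\alpha$ satisfy (A2). Set $D=2-2/m$. There are marginals $\mu_1,\mu_2$ such that every maximizer $\gamma$ satisfies
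\[
\Cov(\spt\gamma,\delta)\gtrsim\delta^{-D}|\log\delta|^{-2}
\]
for all small $\delta$. For large $n$, every probability measure $\gamma'$ supported on $n$ points is at Wasserstein distance
\[
\mathrm W_1(\gamma,\gamma')\gtrsim n^{-1/D}(\log n)^{-4}.
\]
If $\mu_0$ is absolutely continuous, then $\mu_1$ and $\mu_2$ can be taken absolutely continuous.
\end{theorem}

\begin{proof}
Take the marginals constructed above. By Theorem \ref{thm:equiv}, $\gamma$ is the $(x,y)$-marginal of a solution $\pi$ of \eqref{eq:mmot}. Restrict $\pi$ to those $a$ which lie in a set $\mathcal A_i$ of generation $j$, and let $\gamma_j\leq\gamma$ be the $(x,y)$-marginal of this restriction.

By Lemma \ref{lem:vernier} the sets $\mathcal A_i$ are disjoint, so $\gamma_j$ has mass $\gtrsim j^{-2}$. By the same lemma and \eqref{eq:contact}, $\gamma_j$ is carried by components with $\delta_i$-separated centres, and gives mass $\lesssim\sigma_i$ to each. In generation $j$,
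\[
\delta_i\asymp2^{-jm/2},\qquad \sigma_i\asymp2^{-j(m-1)}\asymp\delta_i^D.
\]
Thus, for each small $\delta$, some $\gamma_j$ has mass $\gtrsim|\log\delta|^{-2}$ and gives mass $\lesssim\delta^D$ to every ball of radius $\delta$. The covering bound follows. Now take $\delta=c(n\log^2n)^{-1/D}$ with $c$ small. At least half of the mass of the corresponding $\gamma_j$ lies at distance at least $\delta$ from $\spt\gamma'$. Since $D>1$, this gives the bound on $\mathrm W_1$.

It remains to prove absolute continuity. Fix a component of $\hat A\times\hat B$. On it, $\hat H_a$ is uniformly convex, with a modulus which tends to infinity with $j_0$. Its minimum point $z_a=(x_a,y_a)$ on this component is therefore a Lipschitz function of $a\in[\alpha(0),\alpha(1)]$, with a constant which tends to zero. Increasing $j_0$ if necessary, $f(a)=a\,b_x(z_a)$ is bi-Lipschitz.

If $z_a$ is a global minimum point, then $\hat u'(x_a)=f(a)$. Indeed, when $x_a\neq\xi(0)$, the choice of $K$ makes $x_a$ interior to its interval. At $\xi(0)$, the set $\hat A$ accumulates from both sides and $\hat u$ has the derivative $u'(\xi(0))$. Since $\hat u'$ is affine on each component of $\hat A$, it maps null sets to null sets. Given a null set $E$, the values of $a$ for which $z_a$ is a global minimum point and $x_a\in E$ therefore form a null set. There are countably many components, so $\mu_1(E)=0$ if $\mu_0$ is absolutely continuous. The argument for $\mu_2$ is the same.
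\end{proof}

\section{Sharp exponents for smooth outputs}\label{sec:smooth}

In this section $\alpha$ satisfies (A1) and (A2). Theorems \ref{thm:upper} and \ref{thm:lower}, with $m=k+3$, immediately give the following.

\begin{theorem}\label{thm:order}
Let $b$ be smooth and increasing. Suppose that $|\kappa|\asymp\dist(\cdot,Z)^k$ on $[0,1]^2$, where $k\geq1$ is an integer and $Z$ is a finite union of Lipschitz graphs. If $Z$ contains a transversal arc on which $b_{xy}<0$, then
\[
D(b,\alpha)=2-\frac2{k+3},
\]
and there are marginals for which every maximizer attains this dimension.
\end{theorem}

For generic outputs the zeros of $\kappa$ are simple.

\begin{theorem}\label{thm:generic}
Among the increasing outputs in $\Class^\infty([0,1]^2)$, there is an open and dense set $\mathcal G$ with the following property. For all $b\in\mathcal G$ and all $\alpha$ satisfying (A1) and (A2),
\[
D(b,\alpha)\leq3/2,
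\]
with equality whenever $\kappa$ has a zero in $(0,1)^2$ at which $b_{xy}<0$. The outputs with such a zero form a nonempty open subset of $\mathcal G$.
\end{theorem}

\begin{proof}
Let $W$ range over the vector fields $\partial_x$, $\partial_y$ and $b_y\partial_x-b_x\partial_y$. Let $\mathcal G$ consist of the outputs for which neither $(\kappa,\kappa_x,\kappa_y)$ nor any of the triples $(\kappa,W\kappa,W^2\kappa)$ has a zero in $[0,1]^2$. This set is open by compactness.

We have $\kappa=b_{xxy}/b_x-b_{xyy}/b_y$ plus terms of lower order. The $2$-jet of $\kappa$ therefore depends on the $2$-jet of $b_{xxy}$ in a triangular way, with diagonal entries $1/b_x$, when the other derivatives of $b$ are held fixed. Each of the four triples thus vanishes on a submanifold of codimension three in the space of $5$-jets with $b_x,b_y>0$. By Thom's transversality theorem \cite{GG}, the jets of a dense set of functions of two variables avoid these submanifolds. Hence $\mathcal G$ is dense.

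Let $b\in\mathcal G$, and extend it smoothly past the square. By the implicit function theorem and compactness, $|\kappa|\gtrsim\dist(\cdot,Z)$ for a finite union $Z$ of Lipschitz graphs (any $Z$ will do if $\kappa$ has no zero). Theorem \ref{thm:upper} with $k=1$ gives the inequality.

Near a zero, $\{\kappa=0\}$ is a smooth curve. If this curve contained no transversal arc, it would be an integral curve of one of the fields $W$, and $(\kappa,W\kappa,W^2\kappa)$ would vanish on it. So, if $b_{xy}<0$ at an interior zero, Theorem \ref{thm:lower} applies with $m=4$. Such a zero persists under small perturbations because $D\kappa\neq0$ there. Example \ref{ex:quad} below belongs to $\mathcal G$ and has one.
\end{proof}

\begin{example}\label{ex:quad}
For the quadratic output $b=4(x+y)-x^2-xy-y^2$, we have $b_x,b_y\geq1$, $b_{xy}=-1$ and
\[
\kappa=\frac2{b_y^2}-\frac2{b_x^2}=\frac{2(y-x)(b_x+b_y)}{b_x^2b_y^2}.
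\]
The diagonal is transversal, so $D(b,\alpha)=3/2$. More generally, the curvature of a symmetric output is antisymmetric and vanishes on the diagonal. Every smooth, increasing and symmetric output with $b_{xy}<0$ at a point of the diagonal therefore has $D(b,\alpha)\geq3/2$.
\end{example}

\begin{example}
Let $b=\log(1+x+y)+\eps(x-y)^m$, with $m\geq4$ an integer and $\eps>0$ small. Then $b$ is increasing, $b_{xy}<0$, and $L=2\operatorname{artanh}\big(\eps m(1+x+y)(x-y)^{m-1}\big)$. Hence
\[
\kappa=-2\eps\,m(m-1)(m-2)(1+x+y)(x-y)^{m-3}\,(1+O(\eps^2)),
\]
and $D(b,\alpha)=2-2/m$. All the exponents $3/2,\ 8/5,\ 5/3,\dotsc$ of Theorem \ref{thm:order} thus occur.
\end{example}

\begin{remark}
For $b\in\mathcal G$, \cite[Theorem 1]{CMN} now shows that the particle method of that paper, with $n$ particles and a penalization exponent $1<p<3/2$, computes the worst-case risk with error at most $n^{-2/3+o(1)}$. The dimension bound $2$ gives $n^{-1/2}$. In the equality case of Theorem \ref{thm:generic}, Theorem \ref{thm:lower} provides marginals for which no $n$-point measures approximate a maximizer in $\mathrm W_1$ at a better polynomial rate. This lower bound concerns the coupling, and not the optimal value.
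\end{remark}

\section{Outputs of finite smoothness}\label{sec:rough}

Fix $2<r\leq3$. An increasing $\Class^r$ output is $r$-flat along every transversal arc. If $b_{xy}<0$ somewhere and (A2) holds, Theorem \ref{thm:lower} therefore gives $D(b,\alpha)\geq2-2/r$. We now show that this lower bound cannot be raised.

Let $\chi$ be a smooth function which equals $1$ on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Let $\zeta_{j,n}$ be independent and uniform on $[-1,1]$. Given an increasing $b_0\in\Class^r$, set
\begin{equation}\label{eq:random}
b(z)=b_0(z)+\eps\sum_{j\geq1}j^{-2}2^{-rj}\sum_{n\in\Z^2}\zeta_{j,n}\,\chi(2^jz-n).
\end{equation}
For every outcome, $b\in\Class^r$ and $\|b-b_0\|_{\Class^r}\leq C\eps$. We fix any $\eps>0$ small enough that $b$ is always increasing.

The potentials depend on $b$, so we need a bound which holds for all of them at once. The following definition describes them with finitely many data on a sparse family of rows, columns and diagonals. Let $\delta=2^{-\ell}$ and $\rho=\ell^2\delta^{2/r}$.

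\begin{definition}[Patterns]
A \emph{polygon} of weight $n\geq1$ is a continuous function on $[0,1]$ which is affine between the nodes $i/n$, and whose values at the nodes lie in $\delta^2\Z\cap[-1/\delta,1/\delta]$. A \emph{pattern} is a list of polygons
\[
f_0,\dotsc,f_{n_1},\qquad g_0,\dotsc,g_{n_2},\qquad h_0,\dotsc,h_{n_1+n_2}.
\]
We require that the $f_k$ and $g_l$ take values in $[0,1]$ and oscillate by at most $\rho/100$, that the $f_k(0)$ are $\rho$-separated, and that the $g_l(0)$ are $\rho$-separated. The weight of a pattern is the sum of the weights of its polygons. A pair $(k,l)$ is a \emph{hit} if
\begin{equation}\label{eq:hit}
\Big|\max_{s,t\in[0,1]}\Big[b(f_k(s),g_l(t))-h_{k+l}\Big(\frac{s+t}2\Big)\Big]\Big|\leq\ell\delta^2.
\end{equation}
\end{definition}

The next proof adapts the moment method used for local times under local nondeterminism \cite{Ber}.

\begin{lemma}\label{lem:hits}
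Almost surely, for all large $\ell$ and all $W$, every pattern of weight $W$ has fewer than $9\ell W$ hits.
\end{lemma}

\begin{proof}
Fix a pattern of weight $W$. Identify a pair $(k,l)$ with the point $z=(f_k(0),g_l(0))$, and use the supremum norm on $\R^2$. These points are $\rho$-separated, and there are at most $W^2$ of them. Whether $z$ is a hit depends only on the values of $b$ within distance $\rho/100$ of $z$.

Let $z_1,\dotsc,z_N$ be distinct points of this family, and set $d_i=\min_{i'<i}|z_i-z_{i'}|$ for $i\geq2$. Choose $j$ with $d_i/8<2^{-j}\leq d_i/4$, so that $2\leq j\leq\ell$, and choose $n$ with $|2^jz_i-n|\leq1/2$. The function $\chi(2^j\cdot-n)$ equals $1$ within distance $\rho/100$ of $z_i$, and vanishes within that distance of each earlier point.

Condition on all the coefficients except $\zeta_{j,n}$. This determines which earlier points are hits. The maximum in \eqref{eq:hit} for $z_i$ is then a constant plus $\eps j^{-2}2^{-rj}\zeta_{j,n}$. So $z_i$ is a hit with conditional probability at most $C\ell^3\delta^2d_i^{-r}$. By induction,
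\[
\mathbb P(z_1,\dotsc,z_N\text{ are hits})\leq\prod_{i=2}^NC\ell^3\delta^2d_i^{-r}.
\]
Since $r>2$ and the points are $\rho$-separated, $\sum_{z_i}d_i^{-r}\leq C(i-1)\rho^{-r}$ for any given $z_1,\dotsc,z_{i-1}$. We sum over $z_N,\dotsc,z_1$ in turn and divide by $N!$. For large $\ell$, this gives
\[
\mathbb P(\text{at least $N$ hits})\leq W^2(C\ell^{3-2r})^{N-1}\leq W^22^{1-N}.
\]

A pattern of weight $W$ is specified by $n_1$, $n_2$, the individual weights, and at most $2W$ values at nodes. There are thus at most $W^22^W(3\delta^{-3})^{2W}\leq2^{7\ell W}$ such patterns. The probability that one of them has at least $9\ell W$ hits is at most $2^{-\ell W}$ for large $\ell$. This is summable over $W$ and $\ell$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{theorem}\label{thm:rough}
Let $2<r\leq3$. Almost surely, the output \eqref{eq:random} has the following property. For every $\alpha$ satisfying (A1), all marginals, all maximizers $\gamma$ and all $\delta\leq1/2$,
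\[
\Cov(\spt\gamma,\delta)\lesssim\delta^{-2+2/r}\,|\log\delta|^3.
\]
\end{theorem}

\begin{proof}
Fix an outcome for which Lemma \ref{lem:hits} holds, and take $U,V,\Psi$ from Lemma \ref{lem:coord}. For each interval $I=[k\delta,(k+1)\delta]\subset R_1$, interpolate $s\mapsto U((k+s)\delta)$ linearly on $n=\lceil\omega_1(I)/\delta\rceil$ equal pieces. The error is at most $(\delta/n)\,\omega_1(I)\leq\delta^2$. Rounding the values at the nodes gives a polygon $\bar f_k$ of weight $n$, with values in $[0,1]$ and error $O(\delta^2)$.

In the same way we obtain polygons $\bar g_l$ for $t\mapsto V((l+t)\delta)$, and $\bar h_i$ for $t\mapsto\Psi((i+2t)\delta)$. Here $\Psi$ is bounded on $R_1+R_2$ independently of the marginals, since it is Lipschitz and $G$ has a zero. The measures $\omega_0,\omega_1,\omega_2$ have bounded mass, so all these polygons together have weight $\lesssim1/\delta$.

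Let $\Lambda=\lceil C\rho/\delta\rceil$ with $C$ large. For $k_0,l_0\in\{0,\dotsc,\Lambda-1\}$, the polygons
\[
f_k=\bar f_{k_0+\Lambda k},\qquad g_l=\bar g_{l_0+\Lambda l},\qquad h_i=\bar h_{k_0+l_0+\Lambda i}
\]
form a pattern when $\ell$ is large, because $U$ and $V$ are bi-Lipschitz and $\rho/\delta\to\infty$. Each cell corresponds to a pair $(k,l)$ in one of these $\Lambda^2$ patterns. On an occupied cell the maximum of $-G$ is zero, so the maximum in \eqref{eq:hit} is $O(\delta^2)$ and the pair is a hit.

Each polygon is used in at most $\Lambda$ patterns. The weights of the patterns therefore add up to $O(\Lambda/\delta)$. By Lemma \ref{lem:hits}, the number of occupied cells is
\[
\lesssim\ell\Lambda/\delta\lesssim\ell^3\delta^{-2+2/r}.
\]
The theorem follows from \eqref{eq:cells}.
\end{proof}

Since $b_0$ is arbitrary and $\eps$ can be as small as we wish, Theorems \ref{thm:lower} and \ref{thm:rough} give our last result.

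\begin{corollary}
Let $2<r\leq3$ and let $\alpha$ satisfy (A1) and (A2). Every increasing $b\in\Class^r$ with $b_{xy}<0$ somewhere has $D(b,\alpha)\geq2-2/r$. Equality holds for a $\Class^r$-dense set of such outputs. In particular, the least covering exponent of an increasing $\Class^3$ output which is not supermodular is exactly $4/3$.
\end{corollary}

\begin{remark}
The perturbation in \eqref{eq:random} has only finite smoothness. For a given smooth increasing output with $b_{xy}<0$ and nowhere vanishing curvature, Theorems \ref{thm:upper} and \ref{thm:lower} give $4/3\leq D(b,\alpha)\leq3/2$, and we do not know the exact value. A related open problem on trilinear oscillatory integrals is recorded in \cite[Example 2.10]{Chr}.
\end{remark}

\end{document}
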